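# Optimal Rank-Constrained Regression with Only Two Error Moments

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Low-rank regression is usually fitted by least squares under a rank constraint. Xiang, Zhu, Shen and Ye bounded the risk of this estimator assuming only independent errors of finite variance. We show that, in the worst case under that assumption, the estimator gains nothing from the rank constraint, and we construct one that does. Computationally, our method corrects the responses through a short path of convex programs and then applies the usual closed form. It runs in polynomial time and does not use the noise level. Theoretically, it attains the Gaussian minimax rate, with no logarithmic factor, for every fixed design whose leverage scores are bounded away from one. The errors need not be symmetric or identically distributed, and the coefficient matrix need not be bounded or incoherent. Lower bounds show that the leverage condition cannot be dropped, and they determine the cost of observations with leverage one.

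**Keywords:** rank minimization, heavy tails, leverage scores, minimax risk

## 1. INTRODUCTION

A rank constraint lets many responses share a few linear features, which reduces the number of parameters from a product of two dimensions to a multiple of their sum. This paper asks whether the risk can be reduced in the same way when the errors have only a finite variance.

Consider the multi-response model

$$Z=A\Theta^0+e,\qquad e_{ij}\ \text{independent},\quad \mathbb Ee_{ij}=0,\quad \mathbb Ee_{ij}^2\le\sigma^2, \tag{1}$$

where $Z\in\mathbb R^{n\times k}$, and $A\in\mathbb R^{n\times p}$ is a fixed design of rank $q\ge1$. Let the columns of $U\in\mathbb R^{n\times q}$ be an orthonormal basis of the range of $A$. For $1\le s\le\min(q,k)$, least squares rank minimization solves

$$\min_\Theta\|A\Theta-Z\|_F^2\quad\text{s.t.}\quad r(\Theta)\le s. \tag{2}$$

Its solution satisfies $A\hat\Theta^s=U\mathcal P_s(U^TZ)$, where $\mathcal P_s$ denotes a best rank-$s$ approximation. The main statistical result of Xiang et al. [22, Theorem 4] states that, for $s=r(\Theta^0)$,

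$$\mathbb E\|A(\hat\Theta^s-\Theta^0)\|_F^2\le C\,\mathbb E\|\mathcal P_s(U^Te)\|_F^2. \tag{3}$$

They state it with $C=4$. Their argument gives $8$ once the rank of $\hat\Theta^s-\Theta^0$ is counted as $2s$, and Luo, Han and Zhang [15] showed that the sharp pathwise constant is $5$.

Other work obtains explicit rates in two ways. The first strengthens the assumption on the errors. Bunea, She and Wegkamp [4] and Giraud [7] obtain the optimal rate $\sigma^2s(q+k)$ for Gaussian errors, and [4] also covers sub-Gaussian errors. Vershynin [20] proves the corresponding bound on $\|U^Te\|$ under $4+\varepsilon$ moments. Bing and Wegkamp [2] treat rank selection under four moments in special regimes such as $n/q\to1$.

The second uses a robust estimator and restricts the design or the signal. Fan, Wang and Zhu [6] shrink the data under a random design, with bounded response moments and a logarithmic loss. Tan, Sun and Witten [19] allow a fixed design and two moments. They need sparsity and a restricted eigenvalue condition, and their rate involves the product of the two sparsity levels. Results on incoherent matrix completion [21] and on trace regression with Gaussian measurements [14] concern different sampling schemes. To our knowledge, the rate $\sigma^2s(q+k)$ has not been obtained under (1) for general fixed designs and unrestricted signals.

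We show that leverage governs the problem. Let $u_i^T$ be the $i$th row of $U$ and $h_i=\|u_i\|^2$ its leverage score. Put

$$\mathcal I=\{i:h_i<1\},\quad \mathcal J=\{i:h_i=1\},\quad q_1=|\mathcal J|,\quad \delta=\min_{i\in\mathcal I}(1-h_i),$$

with $\delta=1$ if $\mathcal I$ is empty. We construct a polynomial-time estimator $\tilde\Theta^s$ such that, for every design and every $\Theta^0$ of rank at most $s$,

$$\mathbb E\|A(\tilde\Theta^s-\Theta^0)\|_F^2\le C\sigma^2\{\delta^{-3}s(q+k)+kq_1\}.$$

For every design, no estimator has worst-case risk below $\frac13\sigma^2\{s(q+k)+kq_1\}$. In contrast, the worst-case risk of (2) is at least $\sigma^2qk$ for every design, so no sharper analysis of (2) could give our bound.

Section 2 introduces the method, and Section 3 tunes it along a solution path. Section 4 states the risk bounds, which are proved in Section 5. Section 6 gives examples and Section 7 concludes.

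**Notation.** Table 1 lists recurring symbols. The letter $C$ denotes absolute constants that may change from line to line.

*Table 1: Notation*

| Symbol | Meaning |
|---|---|
| $\lVert M\rVert,\ \lVert M\rVert_F,\ \lVert M\rVert_*$ | Spectral, Frobenius and nuclear norms |
| $\sigma_l(M)$ | The $l$th largest singular value |
| $M\circ M'$ | Entrywise product |
| $P_{\mathcal L}$ | Orthogonal projection onto a space $\mathcal L$ of matrices |
| $e_{\mathcal I},\ e_{\mathcal J}$ | The matrix $e$ with rows outside $\mathcal I$, respectively $\mathcal J$, set to zero |

## 2. PROPOSED METHOD: CORRECTED LEAST SQUARES

We apply (2) to corrected responses $Z-S$. The residuals determine which corrections are allowed, and the low-rank structure chooses among them. The second step is needed because residuals can reveal a large error without locating it. For example, two replicates that disagree do not tell us which one is wrong.

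Let $Q=I-UU^T$. For $i,l\in\mathcal I$ define

$$\pi_{il}=\frac{Q_{il}}{Q_{ii}},\qquad \rho_{ij}=\frac{(QZ)_{ij}}{Q_{ii}},\qquad \mathcal N_i=\{l\in\mathcal I:\pi_{li}^2\le\delta/4\}.$$

The $\rho_{ij}$ are the leave-one-out residuals. One large error can inflate many of them. We remove the part of this effect that passes through weakly related observations by setting

$$v_{ij}=\Big(\rho_{ij}^2-\sum_{l\in\mathcal N_i}\pi_{il}^2\rho_{lj}^2\Big)_+^{1/2}\quad(i\in\mathcal I),\qquad v_{ij}=0\quad(i\in\mathcal J). \tag{4}$$

This is related to the unbiased variance estimators of [8, 5], which invert $Q\circ Q$. Formula (4) also applies when that matrix is singular.

Writing $w_j$ for the $j$th column of $w\in\mathbb R^{n\times k}$, define the set of allowed corrections by

$$\mathcal S=\Big\{2\,v\circ w:\ \max_{i,j}|w_{ij}|\le1,\ \ \sum_{j=1}^k\|w_j\|^4\le k\Big\}. \tag{5}$$

This set is compact and convex, and it does not depend on $\Theta^0$.

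For a scale $t>0$, put $\lambda=t/\sqrt s$ and

$$\Phi_t(M)=\max_{\|G\|\le t}\Big\{\langle G,M\rangle-\lambda\|G\|_*-\tfrac12\|G\|_F^2\Big\}. \tag{6}$$

By von Neumann's trace inequality, the maximizer has the singular vectors of $M$ and the singular values $\min\{t,(\sigma_l(M)-\lambda)_+\}$. Thus $\Phi_t$ is a Huber function of the soft-thresholded singular values. It is convex and has a 1-Lipschitz gradient.

Let $S_t\in\mathcal S$ minimize $\Phi_t(U^T(Z-S))$ over $\mathcal S$ to within $t^2/2$, and set

$$B_t=\mathcal P_s\big(U^T(Z-S_t)\big).$$

To describe its accuracy, take a $q\times k$ matrix $B=\sum_{l\le s}\sigma_l(B)\alpha_l\beta_l^T$, with orthonormal families $(\alpha_l)_{l\le s}$ and $(\beta_l)_{l\le s}$. Let $\Pi_1,\Pi_2$ project onto their spans, and define

$$\mathcal T=\{M:(I-\Pi_1)M(I-\Pi_2)=0\},\qquad \mathcal T_0=\operatorname{span}\{\alpha_l\beta_l^T:l\le s\}.$$

These spaces have dimensions $s(q+k-s)$ and $s$. The width of the correction set along a space $\mathcal L$ is

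$$\omega(\mathcal L)=\max_{S\in\mathcal S}\|P_{\mathcal L}(U^TS)\|_F.$$

**THEOREM 1.** *Suppose that $U^TZ=B+W+F+U^TS^*$ with $S^*\in\mathcal S$, and put*

$$\epsilon=\max\{\sqrt s\,\|W\|,\ \|F\|_F,\ \omega(\mathcal T),\ \sqrt s\,\omega(\mathcal T_0)\}.$$

*Then $\|B_t-B\|_F\le24t$ for every positive $t\ge\epsilon$.*

**Remark 1.** Bound (3) measures the noise along its own leading singular directions. In Theorem 1 the corrections may be very large, but they are measured only along two spaces fixed by $B$. This is why two moments will be enough.

## 3. SOLUTION PATH AND TUNING

The quantity $\epsilon$ is random and unobserved. We choose the scale by Lepski's comparison principle [13].

**Algorithm 1: Corrected least squares rank minimization**

*Input:* $A$, $Z$, $s$.

1. Compute $v$ from (4). If $v=0$, set $\tilde B=\mathcal P_s(U^TZ)$ and go to step 5.
2. Set $\bar m=\lceil\log_2\sqrt{nk}\rceil$ and $t_m=2^{1-m}\|v\|_F$ for $0\le m\le\bar m$.
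3. Compute $B_{t_0},\dots,B_{t_{\bar m}}$.
4. Find the largest $m$ such that $\|B_{t_m}-B_{t_{m'}}\|_F\le48t_{m'}$ for all $m'\le m$. Set $\tilde B=B_{t_m}$.
5. Return $\tilde\Theta^s=A^+U\tilde B$, where $A^+$ is the pseudoinverse.

The output has rank at most $s$ and satisfies $A\tilde\Theta^s=U\tilde B$. Any measurable choice of the matrices $S_t$ may be used.

**THEOREM 2.** *Under the assumptions of Theorem 1,*

$$\|\tilde B-B\|_F\le144\max\{\epsilon,\ \|v\|_F/\sqrt{nk}\}.$$

The set $\mathcal S$ has diameter at most $2t_0$, and $t_{\bar m}\ge t_0/(2\sqrt{nk})$. For a convex function with 1-Lipschitz gradient, $N$ Frank–Wolfe steps leave an error $O(\text{diameter}^2/N)$, even with linear subproblems solved only to that order of accuracy [9]. Hence $O(nk)$ steps suffice at each scale. A step needs one SVD and one linear optimization over (5), which is a second-order cone program. The algorithm therefore runs in polynomial time, and its iteration count does not depend on the size of $\Theta^0$.

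## 4. STATISTICAL PROPERTIES

Our main result holds for every design and allows $\Theta^0$ to have full rank.

**THEOREM 3.** *Under (1), for every $A$, every $\Theta^0$ and $1\le s\le\min(q,k)$,*

$$\mathbb E\|A(\tilde\Theta^s-\Theta^0)\|_F^2\le C\Big\{\min_{r(\Theta)\le s}\|A(\Theta-\Theta^0)\|_F^2+\frac{\sigma^2s(q+k)}{\delta^3}+\mathbb E\|\mathcal P_s(e_{\mathcal J})\|_F^2\Big\}. \tag{7}$$

*The last expectation is at most $\sigma^2kq_1$. In particular, if $r(\Theta^0)\le s$ and $\max_ih_i<1$, then*

$$\mathbb E\|A(\tilde\Theta^s-\Theta^0)\|_F^2\le\frac{C\sigma^2s(q+k)}{(1-\max_ih_i)^3}.$$

*If $q=p$, the same bounds divided by $\sigma_p(A)^2$ hold for $\mathbb E\|\tilde\Theta^s-\Theta^0\|_F^2$.*

**Remark 2.** Suppose that all variances equal $\sigma^2$ and $s=r(\Theta^0)$, as in [22]. Comparing $\mathcal P_s(U^Te)$ with the first $s$ rows or columns of $U^Te$ gives $\mathbb E\|\mathcal P_s(U^Te)\|_F^2\ge\sigma^2s\max(q,k)$. Also, $e_{\mathcal J}$ is obtained by zeroing rows of $UU^Te$, so $\|\mathcal P_s(e_{\mathcal J})\|_F\le\|\mathcal P_s(U^Te)\|_F$. Thus, for each error law, bound (7) is at most $C\delta^{-3}$ times bound (3). The next theorem shows that it can be smaller by a factor of order $\min(q,k)/s$.

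Define the minimax risk

$$\mathcal R(A,s)=\inf_{\hat\Theta}\ \sup\ \mathbb E\|A(\hat\Theta-\Theta^0)\|_F^2,$$

where the supremum is over $r(\Theta^0)\le s$ and all error laws in (1).

**THEOREM 4.** *The following statements hold, even if all variances must equal $\sigma^2$.*

*(a) For every $A$, $s$ and $\Theta^0$, the supremum over error laws of $\mathbb E\|A(\hat\Theta^s-\Theta^0)\|_F^2$ is at least $\sigma^2qk$.*

*(b) For every $A$ and $s$, $\mathcal R(A,s)\ge\sigma^2\max\{sq,\,sk,\,kq_1\}$.*

*(c) For every $q,k,s$ and $0<\delta\le1/2$, there is a design of rank $q$ with $\max_ih_i=1-\delta$ such that*

$$\mathcal R(A,s)\ge\frac{\sigma^2}{32}\min\big\{qk,\sqrt{qk/\delta}\big\}.$$

Theorems 3 and 4(b) give

$$\tfrac13\sigma^2\{s(q+k)+kq_1\}\le\mathcal R(A,s)\le C\sigma^2\{\delta^{-3}s(q+k)+kq_1\}. \tag{8}$$

This determines the minimax risk up to a factor that depends only on $\delta$. Some such factor is necessary: part (c), with $s=1$ and $q=k\ge\delta^{-1/2}$, shows that $\delta^{-3}$ cannot be replaced by $o(\delta^{-1/2})$.

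## 5. PROOF OF THEOREMS

By scaling, we take $\sigma=1$. We use Gaussian symmetrization, the Sudakov–Fernique comparison and the Efron–Stein inequality in their standard forms [3, 12]. We also use Talagrand's inequality in the form of Klein and Rio [11, Theorem 1.1]. Let $\xi_i$ be independent centered random vectors with $\|\xi_i\|\le\kappa$, and put $R=\|\sum\xi_i\|$ and $V=\|\sum\mathbb E\xi_i\xi_i^T\|$. Then, for $x>0$,

$$\mathbb P(R\ge\mathbb ER+x)\le\exp\Big(-\frac{x^2}{2V+4\kappa\mathbb ER+3\kappa x}\Big). \tag{9}$$

We begin with six lemmas. Lemma 4 bounds the widths in Theorem 1, and Lemma 6 supplies the decomposition.

**LEMMA 1.** *Let $x$ have independent centered coordinates of variance at most one, and let $\Gamma\succeq0$. Then*

$$\mathbb E\Big(\sum_{l\ne m}\Gamma_{lm}x_lx_m\Big)^2\le2(\operatorname{tr}\Gamma)^2.$$

*If $f=f(x)\ge0$ satisfies $\mathbb Ef^2\le\kappa^2$ and $\mathbb E(f\mid x_l)\le\kappa$ for all $l$, then $\mathbb E(f\,x^T\Gamma x)\le3\kappa\operatorname{tr}\Gamma$.*

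PROOF. The products $x_lx_m$ with $l<m$ are orthogonal in $L^2$, and $\|\Gamma\|_F\le\operatorname{tr}\Gamma$. This gives the first bound. In the second, the diagonal terms contribute at most $\kappa\operatorname{tr}\Gamma$. By Cauchy–Schwarz, the other terms contribute at most $\sqrt2\kappa\operatorname{tr}\Gamma$. □

**LEMMA 2.** *Fix a column and omit its index. For each $i\in\mathcal I$:*

*(a) $|e_i|\le2v_i+2\zeta_i$, where $\zeta_i\ge0$ and $\zeta_i^2$ is a positive semidefinite quadratic form in $(e_l)_{l\in\mathcal I\setminus\{i\}}$ of trace at most $4\delta^{-2}$.*

*(b) $v_i\le\big(\sum_{l\in\mathcal I\setminus\mathcal N_i}\pi_{il}^2e_l^2\big)^{1/2}+\chi_i^{1/2}$, where $\chi_i\ge0$ depends only on this column and $\mathbb E\chi_i^2\le9\delta^{-4}$.*

*Moreover, each $l\in\mathcal I$ lies outside $\mathcal N_i$ for at most $4\delta^{-2}$ indices $i\in\mathcal I$.*

PROOF. Since $Q$ is an orthogonal projection, its rows and columns indexed by $\mathcal J$ vanish, and

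$$\rho_i=\sum_{l\in\mathcal I}\pi_{il}e_l,\qquad\pi_{ii}=1,\qquad\sum_l\pi_{il}^2=Q_{ii}^{-1}\le\delta^{-1}. \tag{10}$$

The final assertion follows from $\sum_i\pi_{li}^2\le\delta^{-1}$.

For (a), put $\rho_l'=\rho_l-\pi_{li}e_i$ and $\nu=(\sum_{l\in\mathcal N_i}\pi_{il}^2\rho_l'^2)^{1/2}$. Neither involves $e_i$. Since $\sum_{l\in\mathcal N_i}\pi_{il}^2\pi_{li}^2\le1/4$, the triangle inequality gives

$$\Big(\sum_{l\in\mathcal N_i}\pi_{il}^2\rho_l^2\Big)^{1/2}\le|e_i|/2+\nu.$$

Using $(x^2-y^2)_+^{1/2}\ge x-y$ for $x,y\ge0$, we get $v_i\ge|e_i|/2-|\rho_i'|-\nu$. Take $\zeta_i^2=2\rho_i'^2+2\nu^2$. By (10), its trace is at most $2\delta^{-1}+2\delta^{-2}$.

For (b), write $\rho_l^2=\sum_m\pi_{lm}^2e_m^2+o_l$. Lemma 1 gives $\mathbb Eo_l^2\le2\delta^{-2}$. Because $\rho_l^2\ge e_l^2+o_l$,

$$v_i^2\le\sum_{l\in\mathcal I\setminus\mathcal N_i}\pi_{il}^2e_l^2+\chi_i,\qquad\chi_i=\Big|o_i-\sum_{l\in\mathcal N_i}\pi_{il}^2o_l\Big|.$$

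The $L^2$ norm of $\chi_i$ is at most $\sqrt2\,\delta^{-1}(1+\delta^{-1})\le3\delta^{-2}$. □

The next proof uses the Gaussian form of vector contraction; compare [16].

**LEMMA 3.** *Let $(\xi_g)$ be finitely many independent random $n\times k$ matrices with $\sum_g\mathbb E(\xi_g)_{ij}^2\le\tau^2$ for all $i,j$. Define*

$$\Omega=\sup\sum_gx_g\|\xi_g\circ K\|_F.$$

*Here $K$ ranges over the Frobenius unit ball of a fixed $d$-dimensional space, and $(x_g)$ satisfies $0\le x_g\le\sqrt b$ and $\sum_gx_g^2\le k$. Then $\mathbb E\Omega^2\le C\tau^2(k+bd)$.*

PROOF. For $y\ge0$, let $\psi(y)=\max_{0\le x\le\sqrt b}\{xy-\tau x^2/(2\sqrt k)\}$. This function is $\sqrt b$-Lipschitz, and $0\le\psi(y)\le\sqrt k\,y^2/(2\tau)$. We have

$$\Omega\le\tfrac12\tau\sqrt k+\Psi,\qquad\Psi=\sup_K\sum_g\psi(\|\xi_g\circ K\|_F).$$

For fixed $K$, the sum has mean at most $\tau\sqrt k/2$. Let $\gamma_g$ and the entries of the matrices $\Gamma_g$ be independent standard Gaussians. Symmetrization, followed by Sudakov–Fernique conditionally on $(\xi_g)$, gives

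$$\begin{aligned}\mathbb E\Psi-\tfrac12\tau\sqrt k&\le\sqrt{2\pi}\,\mathbb E\sup_K\sum_g\gamma_g\psi(\|\xi_g\circ K\|_F)\\&\le\sqrt{2\pi b}\,\mathbb E\sup_K\Big\langle\sum_g\Gamma_g\circ\xi_g,K\Big\rangle\le\tau\sqrt{2\pi bd}.\end{aligned}$$

The last step holds because $\sum_g\Gamma_g\circ\xi_g$ has centered, uncorrelated entries of variance at most $\tau^2$.

The numbers $c_{ij}=\max_KK_{ij}^2$ are the diagonal entries of the projection onto the given space, so they sum to $d$. Replacing $\xi_g$ by zero changes $\Psi$ by at most $(b\sum_{ij}c_{ij}(\xi_g)_{ij}^2)^{1/2}$. Efron–Stein then gives $\operatorname{Var}\Psi\le b\tau^2d$, and the result follows. □

**LEMMA 4.** *For every fixed $d$-dimensional space $\mathcal L\subset\mathbb R^{q\times k}$,*

$$\mathbb E\,\omega(\mathcal L)^2\le C\delta^{-3}(k+d).$$

PROOF. We have $\omega(\mathcal L)\le2\sup\sum_{ij}|w_{ij}|v_{ij}|K_{ij}|$, where $w$ is as in (5) and $K$ ranges over the unit ball of $U\mathcal L$. By Cauchy–Schwarz, $\|w\|_F^2\le k$. We treat the two terms of Lemma 2(b) separately.

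For $g=(l,j)$ with $l\in\mathcal I$, let $\xi_g$ have entry $|\pi_{il}e_{lj}|$ at $(i,j)$ whenever $i\in\mathcal I$ and $l\notin\mathcal N_i$. Its other entries are zero. These matrices are independent. The first term of Lemma 2(b) is $v'_{ij}=(\sum_g(\xi_g)_{ij}^2)^{1/2}$. With $0/0=0$, put

$$x_g=\Big(\sum_{i,j}w_{ij}^2(\xi_g)_{ij}^2/v_{ij}'^2\Big)^{1/2}.$$

Then $x_g^2\le4\delta^{-2}$ by the last assertion of Lemma 2, and $\sum_gx_g^2\le k$. Writing $v'_{ij}=\sum_g(\xi_g)_{ij}^2/v'_{ij}$ and applying Cauchy–Schwarz for each $g$ gives

$$\sum_{ij}|w_{ij}|v'_{ij}|K_{ij}|\le\sum_gx_g\|\xi_g\circ K\|_F.$$

Lemma 3 applies with $\tau^2=\delta^{-1}$ and $b=4\delta^{-2}$.

For the second term, put $y_j=\max(1,\|w_j\|)$ and use

$$\chi_{ij}^{1/2}\le y_j/\delta+\delta\chi_{ij}/y_j.$$

The first summand contributes at most $\delta^{-1}(\sum_jy_j^2\|w_j\|^2)^{1/2}\le\sqrt{2k}/\delta$. The second contributes at most $\sum_j\|\xi_j\circ K\|_F$, where now $\xi_j$ has entries $\delta\chi_{ij}$, $i\in\mathcal I$, in column $j$ and zeros elsewhere. Lemma 3 applies with $\tau=3/\delta$ and $b=1$. Adding the three bounds proves the claim. □

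The following barrier step is due to Batson, Spielman and Srivastava [1]. Its use with random shifts goes back to Srivastava and Vershynin [18].

**LEMMA 5.** *Let $\Lambda\succ0$ and $\Lambda'=\Lambda+xI$ with $x>0$. Put*

$$M=\Lambda'^{-1}+\frac{\Lambda'^{-2}}{\operatorname{tr}\Lambda^{-1}-\operatorname{tr}\Lambda'^{-1}}.$$

*If $y^TMy\le1$, then $\Lambda'-yy^T\succ0$ and $\operatorname{tr}(\Lambda'-yy^T)^{-1}\le\operatorname{tr}\Lambda^{-1}$.*

PROOF. The assumption implies $y^T\Lambda'^{-1}y<1$, which gives positivity. By the Sherman–Morrison formula and the assumption again,

$$\operatorname{tr}(\Lambda'-yy^T)^{-1}=\operatorname{tr}\Lambda'^{-1}+\frac{y^T\Lambda'^{-2}y}{1-y^T\Lambda'^{-1}y}\le\operatorname{tr}\Lambda^{-1}.\qquad\square$$

The norm of an i.i.d. matrix with finite variance can be regularized by deleting a small part of it [17, 10]. We need a version for $U^Te$ with non-identical entries, in which the correction lies in the observable set $\mathcal S$.

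**LEMMA 6.** *There are random matrices $W$, $F$ and $S^*\in\mathcal S$ such that*

$$U^Te_{\mathcal I}=W+F+U^TS^*,\qquad\mathbb E\|W\|^2\le C(q+k),\qquad\mathbb E\|F\|_F^2\le C(q+k\delta^{-2}).$$

PROOF. *Step 1: truncating one column.* Let $(x_i)_{i\in\mathcal I}$ be the errors in one column. Let $0<\phi\le1/32$ be a constant to be fixed in Step 2. Until then, $C$ does not depend on $\phi$. Fix a $q\times q$ matrix $\Lambda\succ0$ with $\operatorname{tr}\Lambda^{-1}\le\phi$.

For each integer $\ell\ge1$, let $M_\ell$ be the matrix of Lemma 5 with shift $\ell/\phi$. The denominator in its definition equals $(\ell/\phi)\operatorname{tr}(\Lambda^{-1}\Lambda'^{-1})$, which is at least $(\ell/\phi)\operatorname{tr}\Lambda'^{-2}$. Hence

$$\operatorname{tr}M_\ell\le2\phi,\qquad\|M_\ell\|\le2\phi/\ell.$$

Define

$$p_{i\ell}=\ell\,u_i^TM_\ell u_i,\qquad D_\ell=\{i\in\mathcal I:p_{i\ell}x_i^2>1\},\qquad\mu_{i\ell}=\mathbb E(x_i1_{i\notin D_\ell}),$$

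$$y_\ell=\sum_{i\in\mathcal I}(x_i1_{i\notin D_\ell}-\mu_{i\ell})u_i.$$

Since $\sum_iu_iu_i^T\preceq I$ and $\mathbb Ex_i=0$, the Markov and Cauchy–Schwarz inequalities give

$$\sum_ip_{i\ell}\le2\phi\ell,\qquad\mathbb P(i\in D_\ell)\le p_{i\ell},\qquad\mu_{i\ell}^2\le p_{i\ell}. \tag{11}$$

Let $L$ be the first $\ell$ for which $y_\ell^TM_\ell y_\ell\le1$.

The summands of $M_\ell^{1/2}y_\ell$ are independent and centered, with norms at most $2/\sqrt\ell$. Let $\ell\ge64$ and condition on at most two of the $x_i$. Their summands have total norm at most $1/2$. The norm $R$ of the remaining sum satisfies $\mathbb ER\le\sqrt{2\phi}\le1/4$, and its variance parameter satisfies $V\le\|M_\ell\|\le1/(16\ell)$. Inequality (9) with $x=1/4$ gives $\mathbb P(R>1/2)\le e^{-\sqrt\ell/64}$. Thus, unconditionally or given any one or two coordinates,

$$\mathbb P(L\ge\ell\mid\cdot\,)\le\theta_\ell^2\quad(\ell\ge1),\qquad\theta_\ell=\min\{1,Ce^{-\sqrt\ell/128}\}. \tag{12}$$

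In particular, $L$ is finite almost surely and $\mathbb EL\le C$.

*Step 2: counting the removed entries.* Put $b=|D_L|$. Each $|D_\ell|$ is a sum of independent indicators, so its factorial moments are at most the corresponding powers of its mean. By (11), $\mathbb E|D_\ell|^8\le C\phi\ell^8$. Therefore

$$\mathbb Eb^4\le\sum_\ell(\mathbb E|D_\ell|^8)^{1/2}\theta_\ell\le C\sqrt\phi.$$

Fix $\phi$ as an absolute constant small enough that $\mathbb Eb^2\le\mathbb Eb^4\le1/4$.

Conditioning on $x_l$ fixes only one indicator, so $\mathbb E(|D_\ell|^4\mid x_l)\le C\ell^4$. The same summation gives $\mathbb E(b^2\mid x_l)\le C$. Lemma 1 then yields

$$\mathbb E\Big(b^2\Big\|\sum_ix_iu_i\Big\|^2\Big)\le Cq. \tag{13}$$

*Step 3: errors missed by the residuals.* Apply Lemma 1 conditionally on $x_i$, with the quadratic form $\zeta_i^2$ and $f=1_{L\ge\ell}$. By (12),

$$\mathbb E(\zeta_i^21_{L\ge\ell}\mid x_i)\le12\delta^{-2}\theta_\ell.$$

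The event $i\in D_\ell$ depends only on $x_i$. Hence (11) gives

$$\mathbb E\sum_{i\in D_L}\zeta_i^2\le12\delta^{-2}\sum_\ell2\phi\ell\,\theta_\ell\le C\delta^{-2}.$$

For $i\in D_L$, let $c_i$ be $x_i$ clipped to $[-2v_i,2v_i]$. Set $c_i=0$ for all other $i\le n$. Then $c=2v\circ w$ for a vector $w$ with $\max_i|w_i|\le1$ and $\|w\|^2\le b$. By Lemma 2(a), $|x_i-c_i|\le2\zeta_i$ on $D_L$. We have

$$\sum_{i\in\mathcal I}x_iu_i=y_L+f+U^Tc,\qquad f=\sum_{i\in\mathcal I}\{\mu_{iL}+(x_i-c_i)1_{i\in D_L}\}u_i.$$

Since $U^T$ is a contraction,

$$\mathbb E\|f\|^2\le4\phi\,\mathbb EL+8\,\mathbb E\sum_{i\in D_L}\zeta_i^2\le C\delta^{-2}. \tag{14}$$

*Step 4: assembling the columns.* Start from $\Lambda^{(0)}=(q/\phi)I$. Apply Steps 1–3 to column $j$ with $\Lambda=\Lambda^{(j-1)}$, obtaining $L_j,b_j,y^{(j)},f^{(j)},c^{(j)}$. Then set

$$\Lambda^{(j)}=\Lambda^{(j-1)}+(L_j/\phi)I-y^{(j)}y^{(j)T}.$$

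By Lemma 5, $\Lambda^{(j)}\succ0$ and $\operatorname{tr}(\Lambda^{(j)})^{-1}\le\phi$. Since $\Lambda^{(j-1)}$ depends only on earlier columns, all the preceding estimates hold conditionally on those columns. Positivity of $\Lambda^{(k)}$ gives

$$\sum_jy^{(j)}y^{(j)T}\preceq\phi^{-1}\Big(q+\sum_jL_j\Big)I. \tag{15}$$

Let $X_j$ be column $j$ of $U^Te_{\mathcal I}$. Call $j$ *good* if $\sum_{j'<j}b_{j'}^2\le k/2$ and $b_j^2\le k/2$. Define column $j$ of $(W,F,S^*)$ to be $(y^{(j)},f^{(j)},c^{(j)})$ if $j$ is good, and $(0,X_j,0)$ otherwise.

By considering the last good column, the sum of $b_j^2$ over good columns is at most $k$. Thus $S^*\in\mathcal S$. Inequality (15) gives the bound on $W$. By (14), the good columns contribute at most $Ck\delta^{-2}$ to $\mathbb E\|F\|_F^2$.

Given the past, each $b_j^2$ has mean and variance at most $1/4$. Chebyshev's inequality for the associated martingale gives

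$$\mathbb P\Big(\sum_{j'<j}b_{j'}^2>k/2\Big)\le4/k.$$

This event is independent of $X_j$, and $\mathbb E\|X_j\|^2\le q$. By (13), we also have $\mathbb E(\|X_j\|^21_{b_j^2>k/2})\le Cq/k$. The columns that are not good therefore contribute at most $Cq$ in total. □

### 5.1 Proof of Theorem 1

Write $P=P_{\mathcal T}$ and $P^\perp M=M-PM$. The two terms of $PW=\Pi_1W+(I-\Pi_1)W\Pi_2$ are orthogonal and have rank at most $s$. Since $\|W\|\le\lambda$, it follows that $\|PW\|_F\le\sqrt2\,t$. Let $G_0$ be the maximizer in (6) at $B$. Then $G_0\in\mathcal T_0$ and $\|G_0\|_F\le\sqrt s\,t$.

We first bound the criterion at $S^*$. Given $G$ with $\|G\|\le t$, put $G_c=\Pi_1G\Pi_2$. Passing to diagonal blocks does not increase the nuclear norm, so $\|G\|_*\ge\|G_c\|_*+\|P^\perp G\|_*$. Also $\langle G,P^\perp W\rangle\le\lambda\|P^\perp G\|_*$. Strong concavity in (6) gives

$$\langle G_c,B\rangle-\lambda\|G_c\|_*-\tfrac12\|G_c\|_F^2\le\Phi_t(B)-\tfrac12\|G_c-G_0\|_F^2.$$

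The matrix $G-G_c$ is orthogonal to $B$, $G_c$ and $G_0$. Combining these facts,

$$\langle G,B+W+F\rangle-\lambda\|G\|_*-\tfrac12\|G\|_F^2\le\Phi_t(B)+\langle G,PW+F\rangle-\tfrac12\|G-G_0\|_F^2.$$

Maximize over $G$ and use $\frac12\|PW+F\|_F^2\le3t^2$ to obtain

$$\Phi_t(B+W+F)\le\Phi_t(B)+\langle G_0,W+F\rangle+3t^2. \tag{16}$$

Next put $H=U^T(Z-S_t)-B=W+F+U^T(S^*-S_t)$. Let $G_1$ be the maximizer in (6) at $P^\perp H$. Its row and column spaces are orthogonal to those of $G_0$ and $B$. Testing (6) with $G_0+G_1$ therefore gives

$$\Phi_t(B+H)\ge\Phi_t(B)+\langle G_0,H\rangle+\Phi_t(P^\perp H). \tag{17}$$

By the definition of $S_t$, the left side of (17) exceeds that of (16) by at most $t^2/2$. Hence

$$\Phi_t(P^\perp H)\le\langle G_0,U^T(S_t-S^*)\rangle+\tfrac72t^2\le2\sqrt s\,t\,\omega(\mathcal T_0)+\tfrac72t^2\le\tfrac{11}2t^2.$$

Write $P^\perp H=H_1+H_2$, where $H_1$ is obtained by soft-thresholding the singular values at $\lambda$. Then $\|H_2\|\le\lambda$. If $H_1\ne0$, testing (6) with $tH_1/\|H_1\|_F$ gives $\Phi_t(P^\perp H)\ge t\|H_1\|_F-t^2/2$. Thus $\|H_1\|_F\le6t$. In addition,

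$$\|PH\|_F\le\|PW\|_F+\|F\|_F+2\omega(\mathcal T)\le(3+\sqrt2)t.$$

Finally, $\Delta=B_t-B$ has rank at most $2s$. Since $B_t$ is a best rank-$s$ approximation of $B+H$,

$$\|\Delta\|_F^2\le2\langle\Delta,H\rangle. \tag{18}$$

It follows that

$$\|\Delta\|_F\le2\big(\|PH\|_F+\|H_1\|_F+\sqrt{2s}\,\lambda\big)\le2(9+2\sqrt2)t\le24t.\qquad\square$$

### 5.2 Proof of Theorem 2

Every element of $\mathcal S$ has Frobenius norm at most $t_0=2\|v\|_F$. If $t_0\le\epsilon$, then (18), which holds for any correction in $\mathcal S$, gives

$$\|\tilde B-B\|_F\le2(\sqrt{2s}\,\|W\|+\|F\|_F+2t_0)\le9\epsilon.$$

This includes the case $v=0$.

Otherwise, let $m^*\le\bar m$ be the largest index with $t_{m^*}\ge\epsilon$. By Theorem 1, it passes the test in step 4 of Algorithm 1. The selected index is therefore at least $m^*$, and

$$\|\tilde B-B\|_F\le48t_{m^*}+24t_{m^*}.$$

Either $t_{m^*}<2\epsilon$, or $m^*=\bar m$ and $t_{m^*}\le2\|v\|_F/\sqrt{nk}$. □

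### 5.3 Proof of Theorem 3

Put $B^0=U^TA\Theta^0$ and $B=\mathcal P_s(B^0)$. Then $\|B^0-B\|_F^2$ is the minimum in (7), and the spaces $\mathcal T,\mathcal T_0$ are deterministic.

The vectors $u_i$ with $i\in\mathcal J$ are orthonormal, so $U^Te_{\mathcal J}$ and $e_{\mathcal J}$ have the same nonzero singular values. Set $F'=\mathcal P_s(U^Te_{\mathcal J})$ and $W'=U^Te_{\mathcal J}-F'$. Then

$$s\|W'\|^2\le\|F'\|_F^2=\|\mathcal P_s(e_{\mathcal J})\|_F^2.$$

With the matrices of Lemma 6,

$$U^TZ=B+(W+W')+(F+F'+B^0-B)+U^TS^*.$$

Lemma 4 gives $\mathbb E\{\omega(\mathcal T)^2+s\,\omega(\mathcal T_0)^2\}\le C\delta^{-3}s(q+k)$. For this decomposition, therefore,

$$\mathbb E\epsilon^2\le C\big\{\|B^0-B\|_F^2+\delta^{-3}s(q+k)+\mathbb E\|\mathcal P_s(e_{\mathcal J})\|_F^2\big\}.$$

Since $v_{ij}\le|\rho_{ij}|$ on $\mathcal I$, (10) gives $\mathbb E\|v\|_F^2\le nk/\delta$. Now (7) follows from Theorem 2 and the identity $\|A(\tilde\Theta^s-\Theta^0)\|_F=\|\tilde B-B^0\|_F$.

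The remaining assertions follow from $\mathbb E\|e_{\mathcal J}\|_F^2\le kq_1$ and, when $q=p$, from $\|AM\|_F\ge\sigma_p(A)\|M\|_F$. □

### 5.4 Proof of Theorem 4

For $0<\gamma<1$, let $\nu_\gamma$ put mass $1-\gamma$ at zero and mass $\gamma/2$ at each of $\pm\gamma^{-1/2}$. It has mean zero and variance one. Let $E_{ij}$ denote a matrix unit.

**(a)** Take i.i.d. errors with law $\nu_\gamma$. With probability $\gamma(1-\gamma)^{nk-1}$, the only nonzero error is $e_{ij}$. On that event $\|U^Te\|=\sqrt{h_i/\gamma}$, so

$$\|\mathcal P_s(B^0+U^Te)-B^0\|_F\ge\sqrt{h_i/\gamma}-2\|B^0\|_F.$$

Summing over these disjoint events, the risk is at least

$$k(1-\gamma)^{nk-1}\sum_i\big(\sqrt{h_i}-2\sqrt\gamma\,\|B^0\|_F\big)_+^2.$$

As $\gamma\to0$, this tends to $k\sum_ih_i=kq$.

**(b)** Take Gaussian errors, and restrict $B^0$ to be supported on its first $s$ columns or its first $s$ rows. These are Gaussian location models of dimensions $sq$ and $sk$, whose minimax risks equal their dimensions.

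For the third bound, let $\hat M(Z)$ estimate $A\Theta^0$ with finite worst-case risk $R$. By Jensen's inequality, we may assume it is nonrandomized. For $i\in\mathcal J$, the $i$th coordinate vector lies in the range of $A$. Thus $M=\pm\gamma^{-1/2}E_{ij}$ is the mean generated by a rank-one parameter. Under that mean and i.i.d. $\nu_\gamma$ errors, $Z=M$ with probability $(1-\gamma)^{nk}$. Hence

$$\|\hat M(M)-M\|_F^2\le R(1-\gamma)^{-nk}.$$

Under mean zero, each of these $2kq_1$ matrices is observed with probability $\frac\gamma2(1-\gamma)^{nk-1}$. Therefore

$$R\ge kq_1(1-\gamma)^{nk-1}\Big(1-\sqrt{\gamma R(1-\gamma)^{-nk}}\Big)_+^2.$$

Letting $\gamma\to0$ gives $R\ge kq_1$.

**(c)** Take

$$A=\begin{bmatrix}\sqrt{1-\delta}\,I_q\\\sqrt\delta\,I_q\end{bmatrix},\qquad x^2=2\max\{\delta^{-1},\sqrt{qk/\delta}\},\quad x>0.$$

The columns of $A$ are orthonormal, and its largest leverage is $1-\delta$. Give the errors in the two blocks the laws $\nu_{\gamma_1}$ and $\nu_{\gamma_2}$, where

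$$\gamma_1=\frac1{(1-\delta)x^2}\le\gamma_2=\frac1{\delta x^2}\le\frac12.$$

For $i\le q$, say that cell $(i,j)$ shows the pattern $\pm$ if $(Z_{ij},Z_{q+i,j})=\pm x(\sqrt{1-\delta},\sqrt\delta)$. A cell with zero coefficient shows one of the two patterns with probability $\gamma=\gamma_1\gamma_2/2$, and

$$\frac1{2\delta x^4}\le\gamma\le\frac1{4qk}.$$

Let $\mathcal E_{ij}^\pm$ be the event that cell $(i,j)$ shows the pattern $\pm$ and no other cell shows a pattern. These $2qk$ events are disjoint. Each has probability at least $\gamma/4$ under $\Theta^0=0$, and at least $1/8$ under $\Theta^0=\pm xE_{ij}$.

Given $\mathcal E_{ij}^\pm$, the data have the same law under these two parameters. The two conditional risks of any estimator thus sum to at least $x^2/2$.

If the conditional risk under the nonzero parameter is at least $x^2/4$ for some event, the worst-case risk is at least $x^2/32$. Otherwise, the risk at zero is at least

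$$2qk\cdot\frac\gamma4\cdot\frac{x^2}4\ge\frac{qk}{16\delta x^2}=\frac1{32}\min\{qk,\sqrt{qk/\delta}\}.$$

Since $x^2\ge\sqrt{qk/\delta}$, the claim holds in both cases. □

## 6. EXAMPLES

### 6.1 Replicated designs

If every design point occurs at least twice, then all $h_i\le1/2$. By (8), the minimax risk is of order $\sigma^2s(q+k)$ with absolute constants, however ill-conditioned $A$ may be.

For instance, let $A$ consist of two stacked copies of $I_q$, with $k=q$ and $s=1$. Algorithm 1 has risk $O(\sigma^2q)$, while (2) has worst-case risk at least $\sigma^2q^2$. This gap is not confined to very rare events. Take $\Theta^0=0$ and errors $e_{ij}/\sigma$ with law $\nu_{1/(nk)}$. Exactly one error is nonzero with probability at least $1/e$, and the loss of (2) is then $\sigma^2q^2$.

### 6.2 One-way layouts and saturated designs

In a one-way layout with $q$ groups, an observation in a group of size $m$ has leverage $1/m$. Thus $\delta\ge1/2$, and for all group sizes,

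$$\mathcal R(A,s)\asymp\sigma^2\{s(q+k)+k\cdot(\text{number of groups of size one})\}.$$

If instead $r(A)=n$, as is typical when $p\ge n$, every leverage equals one. Theorem 4(b) and the unconstrained least squares fit give $\mathcal R(A,s)=\sigma^2nk$ exactly. For such designs, no method can benefit from low rank in the worst case under (1).

## 7. CONCLUSION

With independent errors of finite variance, low-rank regression admits the Gaussian minimax rate whenever the leverage scores are bounded away from one. Least squares rank minimization misses this rate, and a convex correction of the responses attains it in polynomial time.

We have not determined the best exponent of $1/\delta$ in (8), which lies between $1/2$ and $3$. As in [22, Theorem 4], the rank bound $s$ is an input. The numerical constants have not been optimized, and we have not evaluated the method empirically.
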